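\documentclass[10pt,compsoc]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\SOD}{\Omega}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\example}{\par\vspace{1mm}\noindent\textbf{Example.} }
\newcommand{\sketch}{\par\noindent\emph{Proof sketch.} }

\begin{document}
\title{The Exact Breakdown Point of Generalized Median Computation for Metric and Non-Metric Distance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
The generalized median summarizes a set of objects by minimizing a sum of distances. Its breakdown point is known to be at least $0.5$ for every metric, whereas non-metric distance functions are understood only in special classes. We replace this sufficient condition by a necessary and sufficient one. For every unbounded distance function with a consistent notion of bounded set, the breakdown point, taken uniformly over the sample size, equals $1/(1+\kappa)$, where $\kappa$ is the best constant in a randomized triangle inequality. Neither symmetry, continuity nor convexity is assumed. For three large classes, including all unbounded nondecreasing transformations of geodesic metrics and edit distances, we compute $\kappa$ explicitly and show that it also gives the finite-sample breakdown point, up to one object in a boundary case. Symmetric distance functions realize every uniform breakdown point in $[0,0.5]$ and no larger one. Finally, we find the optimal constants in the displacement bounds for metrics and for strong $b$-metrics.
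\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

%%%%%%
\section{Introduction}

A consensus object is of little use if a few corrupted inputs can move it anywhere. This paper asks which property of a distance function prevents that, and how many outliers the property allows.

Let $\D$ be a set. By a \emph{distance function} we mean any map $\delta:\D\times\D\to[0,\infty)$ with $\delta(x,x)=0$. A \emph{generalized median} (GM) of a multi-set $O=\{o_1,\dots,o_n\}$ is a minimizer $\bar o\in\D$ of
\begin{equation}
\SOD_O(z)=\sum_{i=1}^n\delta(z,o_i).
\end{equation}

\example A metric $\delta=d$ gives the geometric median of vectors, the median string or the median graph. The choice $\delta=\rho\circ d$ with a loss $\rho$ gives the Fr\'echet mean and the Huber and Cauchy estimators, for which the triangle inequality fails. Quantiles arise from distance functions that are not symmetric.

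\vspace{1mm}
Our starting point is the main theorem of Nienk\"otter, Vega-Pons and Jiang \cite[Theorem~1]{NVJ}. It states that for every metric the GM has breakdown point at least $\lfloor(n+1)/2\rfloor/n$. Below this level it bounds the displacement by $(n+1)R$ plus a space-dependent term, where $R=\max_i\delta(\bar o,o_i)$. This extends results for Euclidean spaces \cite{LR} and Riemannian manifolds \cite{FVJ}. Two questions are raised in \cite{NVJ}: whether special metrics can exceed $0.5$, and how robustness can be characterized without a metric. The recent follow-up \cite{NBJ} still treats the second question as open.

Several partial answers exist. The value $0.5$ is exact for Wasserstein medians \cite{CCE}, and it is optimal among rules that are equivariant under an unbounded isometry group \cite{BTZ}. On the real line, Huber \cite{Huber} obtained $0.5$ for symmetric unbounded losses whose derivative is either monotone and bounded or decreases to zero; see also \cite{LZ,MM}. Sch\"otz \cite{Schoetz} obtained $0.5$ in Hadamard spaces for convex losses with a bounded concave derivative. For gauges on $\mathbb R^d$, Com\u aneci and Plastria \cite{CP} found the value $1/(1+\sigma)$, where $\sigma$ measures the asymmetry of the gauge. Their formula is the closest predecessor of ours. On the negative side, \cite{NVJ} treats $d^p$ for integers $p\ge2$ in spaces with weighted means. Each of these results concerns a particular family. We are not aware of an earlier criterion that is both necessary and sufficient in general.

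Our results are the following.
\begin{itemize}
\item We attach a constant $\kappa\in[0,\infty]$ to the distance function and prove that the uniform breakdown point is exactly $1/(1+\kappa)$. The lower bound of \cite{NVJ} is the case $\kappa=1$. Symmetry alone forces $\kappa\ge1$.
\item We give explicit formulas for $\kappa$ and the finite-sample breakdown point for distance functions of bounded sensitivity, for monotone transformations of metrics, and for translation invariant distance functions with convex balls.
\item We prove displacement bounds with optimal constants under a relaxed triangle inequality, and we show that such an inequality is necessary for a bound proportional to $R$.
\item We extend the breakdown results to the weighted GM.
\end{itemize}

Section~\ref{sec:def} fixes the definitions and Section~\ref{sec:main} states the general characterization. Sections~\ref{sec:finite} and~\ref{sec:classes} treat finite samples, Sections~\ref{sec:disp} and~\ref{sec:compare} the displacement, and Section~\ref{sec:weighted} weights. The statements come with short proof sketches and examples, and the complete proofs are in Section~\ref{sec:proofs}. Practical consequences and remaining questions are discussed in Sections~\ref{sec:appl} and~\ref{sec:concl}.

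%%%%%%
\section{Notions of breakdown point}
\label{sec:def}

A set $S\subseteq\D$ is \emph{bounded} if its diameter $\sup_{x,y\in S}\delta(x,y)$ is finite. Let $S^r$ be the set of all $z$ such that $\delta(z,x)\le r$ or $\delta(x,z)\le r$ for some $x\in S$. All statements about breakdown are made under one standing assumption.

\vspace{1mm}
\noindent\textbf{(A)} \emph{$\D$ is unbounded, and $S^r$ is bounded for every bounded $S$ and every $r\ge0$.}
\vspace{1mm}

Under (A), for any reference object $o$, a set is bounded if and only if $\delta(o,\cdot)$ is bounded on it, and likewise for $\delta(\cdot,o)$. In particular, finite unions of bounded sets are bounded. The role of (A) is to make ``arbitrarily far'' independent of the reference object and of the order of the arguments. It holds for every unbounded metric and all its positive powers.

Minimizers need not exist in an arbitrary space. We therefore fix a tolerance $\eta\ge0$ and call $\bar q$ a GM of $Q$ if $\SOD_Q(\bar q)\le\inf\SOD_Q+\eta$. The choice $\eta=0$ is allowed whenever exact minimizers always exist. Our breakdown results hold for every such choice of $\eta$.

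As in \cite{DH,NVJ}, the \emph{finite-sample breakdown point} is
\begin{equation}
\epsilon^*(O)=\min_{1\le k\le n}\Big\{\frac kn:\ \sup_{Q,\bar q}\delta(\bar o,\bar q)=\infty\Big\}.
\end{equation}
Here $Q$ arises from $O$ by replacing $k$ objects, and $\bar q$ is any GM of $Q$. The value $k=n$ always qualifies.

We also use a version that does not depend on the sample size. A fraction $\epsilon\in[0,1)$ is \emph{tolerated} if for every bounded $S$ there is a bounded $B$ with the following property: whenever at most $\epsilon|Q|$ objects of a nonempty finite multi-set $Q$ lie outside $S$, all GMs of $Q$ lie in $B$. The fraction $0$ is tolerated by (A). The \emph{uniform breakdown point} $\epsilon_u$ is the supremum of the tolerated fractions. Taking $S=O$ gives
\begin{equation}
n\,\epsilon^*(O)\ge\lceil n\,\epsilon_u\rceil .
\label{eq:relation}
\end{equation}

%%%%%%
\section{Breakdown point of GM for general distance functions}
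\label{sec:main}

The triangle inequality $\delta(x,y)\le\delta(z,x)+\delta(z,y)$ limits what an outlier $y$ gains when the candidate moves from an inlier $x$ to $z$. We weaken it in three ways. We allow a factor and an additive constant, and on the left we allow a random nearby substitute for $x$.

A number $K\ge0$ is \emph{admissible} if for every nonempty bounded $S$ there are a bounded $B$ and a constant $C\ge0$ such that the following holds. For all $x\in S$, $z\in\D$ and nonempty finite $Y\subseteq\D$, some finitely supported random element $\xi$ of $B$ satisfies
\begin{equation}
\E\,\delta(\xi,y)\le K\delta(z,x)+\delta(z,y)+C\quad(y\in Y).
\label{eq:rti}
\end{equation}
Let $\kappa=\kappa(\delta)$ be the infimum of the admissible numbers, with $\inf\emptyset=\infty$ and $1/\infty=0$. Every $K>\kappa$ is admissible.

\begin{theorem}
\label{thm:main}
For every distance function satisfying (A),
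\[
\epsilon_u=\frac1{1+\kappa}.
\]
In particular, $\epsilon^*(O)\ge\lceil n/(1+\kappa)\rceil/n$ for every multi-set $O$ of size $n$. If $\delta$ is symmetric, then $\kappa\ge1$, and hence $\epsilon_u\le0.5$.
\end{theorem}

\sketch Comparing the corrupted median with $\xi$ gives robustness. Conversely, robustness means that against each distribution of outliers, some object of a fixed bounded set does about as well as $z$. The minimax theorem turns these responses into one random object that works against every outlier. This exchange is borrowed from game theory, where it shows that a strategy which is never a best response is dominated by a mixed strategy \cite{Pearce}.

\example For a metric, (\ref{eq:rti}) holds with $\xi=x$, $K=1$ and $C=0$. Thus $\kappa=1$, and we obtain the bound $\lceil n/2\rceil/n=\lfloor(n+1)/2\rfloor/n$ of \cite{NVJ}.

\example Randomization cannot be removed from the theorem. On $\D=\{0,1,2,\dots\}$ choose distinct numbers $\theta_x$ of sign $(-1)^x$ with $\frac14\le|\theta_x|\le\frac12$ and $\theta_0=-\theta_1=\frac12$. Put
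\[
\delta(x,y)=(1+\theta_x\theta_y)\,|x-y|.
\]
Choose $\xi\in\{0,1\}$ with $\E\,\theta_\xi=\theta_z$. Since $|\xi-y|\le|z-y|+z+1$,
\begin{align*}
\E\,\delta(\xi,y)&\le\delta(z,y)+\tfrac54(z+1)\\
&\le\delta(z,y)+\tfrac53\delta(z,x)+\tfrac54(x+1).
\end{align*}
Hence $\epsilon_u\ge3/8$. However, every bounded $B$ is finite. For $z\notin B$ and $b\in B$, the difference $\delta(b,y)-\delta(z,y)=(\theta_b-\theta_z)\theta_y\,y+O(1)$ tends to $+\infty$ along the even or along the odd $y$. So for $Y=\{2j,2j+1\}$ with $j$ large, no deterministic $\xi\in B$ satisfies (\ref{eq:rti}), whatever $K$ and $C$ are.

%%%%%%
\section{Finite-sample breakdown point of GM}
\label{sec:finite}

We say that $\delta$ has \emph{bounded sensitivity} if for every bounded $S$ there is a constant $C_S$ such that
\[
|\delta(x,y)-\delta(x',y)|\le C_S,\quad |\delta(y,x)-\delta(y,x')|\le C_S
\]
for all $x,x'\in S$ and $y\in\D$. Every distance function that obeys the triangle inequality has this property, symmetric or not. Fix any $o\in\D$ and let
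\begin{equation}
g(z)=\sup_{y\in\D}\,[\delta(o,y)-\delta(z,y)]
\label{eq:gain}
\end{equation}
be the largest gain of one outlier when the candidate moves from $o$ to $z$.

\begin{theorem}
\label{thm:finite}
Let $\delta$ satisfy (A) and have bounded sensitivity. Then
\[
\kappa=\limsup_{\delta(z,o)\to\infty}\frac{g(z)}{\delta(z,o)},
\]
and for every $n$ and every multi-set $O$ of size $n$,
\begin{equation}
\Big\lceil\frac n{1+\kappa}\Big\rceil\ \le\ n\,\epsilon^*(O)\ \le\ \Big\lfloor\frac n{1+\kappa}\Big\rfloor+1 .
\label{eq:F}
\end{equation}
This determines $\epsilon^*(O)$ unless $n/(1+\kappa)\in\{1,\dots,n-1\}$. In that case let
\[
\Lambda=\limsup_{\delta(z,o)\to\infty}[g(z)-\kappa\,\delta(z,o)].
\]
The lower value in (\ref{eq:F}) is taken if $\Lambda=+\infty$ or if $\delta$ is a metric. The upper value is taken if $\Lambda=-\infty$.
\end{theorem}

\sketch Up to additive constants, both $\xi$ and $x$ in (\ref{eq:rti}) may be replaced by $o$. To cause breakdown, all outliers are placed at an object $y$ that nearly attains $g(z)$. Then $z$ beats a whole bounded set at once.

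\vspace{1mm}
Whenever (\ref{eq:F}) holds, $\epsilon^*(O)\to1/(1+\kappa)$ as $n\to\infty$. For every unbounded metric we get $\epsilon^*(O)=\lfloor(n+1)/2\rfloor/n$, which answers the first question of \cite{NVJ} negatively. This special case already follows from the majority argument of Witzgall \cite{Witzgall}, which we use for even $n$.

\example Without symmetry, $0.5$ can be exceeded. For an unbounded metric $d$ and $|\theta|<1$ let
\[
\delta(z,y)=d(z,y)+\theta\,[d(z,o)-d(y,o)].
\]
The triangle inequality holds, $g(z)=(1-\theta)d(z,o)$ and $\delta(z,o)=(1+\theta)d(z,o)$. Hence $\epsilon_u=(1+\theta)/2$.

\example Some hypothesis is needed for the upper bound in (\ref{eq:F}). On $\mathbb Z$ let $\delta(x,y)=(x-y)^2$ if $x-y$ is even and $|x-y|$ otherwise. Let $O$ consist of $n\ge3$ zeros. With one outlier $y$, one of the candidates $0,1$ costs at most $n+|y|$, while any $z$ costs at least $(n-2)|z|+|y|$. So there is no breakdown. With two outliers $T$ and $T+1$, where $T\ge r+2$, every $b$ with $|b|\le r$ costs at least $(T-r)^2$. The candidate $r+2$ costs at most $(T-r)^2-(T-r)+(n-2)(r+2)^2$, and it wins as $T\to\infty$. Thus $\epsilon^*(O)=2/n$ for all $n\ge3$. This forces $\kappa=\infty$, for which (\ref{eq:F}) would predict $1/n$.

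%%%%%%
\section{Results for two classes of non-metric distance functions}
\label{sec:classes}

For the two classes of this section, (\ref{eq:F}) holds without any sensitivity assumption.

\subsection{Transformed metrics}

A metric $d$ \emph{has long segments} if there are $o\in\D$ and $c\ge0$ such that for all $s,t\ge0$ some $z,y\in\D$ satisfy
\begin{equation}
d(o,z)\le t,\quad d(z,y)\le s,\quad d(o,y)\ge s+t-c.
\label{eq:segments}
\end{equation}
This holds in every unbounded length space, with $z$ and $y$ on an almost shortest path. It holds in every unbounded space with all weighted means in the sense of \cite{NVJ}. It also holds, with $c=2$, as soon as $\D$ contains objects $a_0,a_1,\dots$ with $d(a_i,a_j)=|i-j|$. For unit-cost edit distances, one may take the strings of $i$ equal letters or the graphs with $i$ isolated vertices.

\begin{theorem}
\label{thm:rho}
Let $d$ be an unbounded metric, and let $\rho:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded with $\rho(0)=0$. Put $\delta=\rho\circ d$ and
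\[
\omega(t)=\sup_{s\ge0}\,[\rho(s+t)-\rho(s)],\quad
\kappa_\rho=\limsup_{t\to\infty}\frac{\omega(t)}{\rho(t)}.
\]
Then $1\le\kappa\le\kappa_\rho$, and (\ref{eq:F}) holds if $\omega$ is finite. If $d$ has long segments, then $\kappa=\kappa_\rho$ and (\ref{eq:F}) holds for every such $\rho$.
\end{theorem}

\sketch If $\omega$ is finite, Theorem~\ref{thm:finite} applies, and a segment lets the outliers exploit the steepest part of $\rho$. Otherwise $\rho$ has arbitrarily large increments on unit intervals, and one outlier suffices.

\vspace{1mm}
In the next three examples $d$ has long segments. The conclusions with $\kappa=1$ hold for every unbounded metric.

\example Suppose that $\rho(s+t)\le\rho(s)+\rho(t)+C$, a condition familiar from robust regression \cite{MM}. Then $\kappa=1$. This covers unbounded concave losses and the Cauchy loss $\log(1+t^2)$. If $\rho$ is convex and $a=\lim_{t\to\infty}\rho(t)/t$, then $\omega(t)=at$ for $t>0$. So $\kappa=1$ if $a<\infty$, and $\epsilon^*=1/n$ otherwise. The first case extends the value $0.5$ of \cite{Schoetz} beyond Hadamard spaces and concave derivatives. The second extends the non-robustness of $d^p$ in \cite{NVJ} to all real $p>1$.

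\example Let $I_j=[2^j,2^j+j]$ for $j\ge1$, and let $\mu(t)$ be the length of $[0,t]\cap\bigcup_jI_j$. Then $\mu(t)\to\infty$ and $\mu(t)=O(\log^2t)$. For $K>1$ put $\rho(t)=t+(K-1)\mu(t)$. We have $\omega(t)=Kt$ and $\rho(t)/t\to1$, so $\kappa=K$. Moreover $g(z)\le\omega(d(z,o))$ and $\omega-K\rho\to-\infty$, so $\Lambda=-\infty$. Therefore
\[
\epsilon^*(O)=\frac1n\Big(\Big\lfloor\frac n{1+K}\Big\rfloor+1\Big)
\]
for all $O$. Every limit in $(0,0.5)$ thus occurs for a symmetric distance function that is asymptotically equal to $d$.

\example Let $\rho'(t)=1/(1+t)$, increased by $j^{-1/2}$ on $I_j$. This loss grows like $O(\log^2t)$, and its derivative is bounded and tends to zero. Nevertheless $\omega(j)\ge\sqrt j$, so $\kappa=\infty$ and $\epsilon^*=1/n$. The monotone decay of the derivative in \cite{Huber} therefore cannot simply be replaced by convergence to zero.

\subsection{Translation invariant distance functions}

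\begin{theorem}
\label{thm:normed}
Let $\D\ne\{0\}$ be a real normed space and $\delta(z,y)=f(y-z)$, where $f\ge0$ and $f(0)=0$. Assume that $f$ is bounded on norm-bounded sets and that all sets $\{f\le r\}$ are convex and norm-bounded. Then (\ref{eq:F}) holds, and
\[
\kappa=\limsup_{\|z\|\to\infty}\frac{\sup_u\,[f(u+z)-f(u)]}{f(-z)} .
\]
\end{theorem}

\sketch Either Theorem~\ref{thm:finite} applies, or $f$ has arbitrarily large increments over steps of norm at most one. In the second case a separating hyperplane lets one outlier charge such an increment to a whole ball of candidates.

\example If $f$ is subadditive, the numerator equals $f(z)$. For a gauge we get $\kappa=\sup_{z\ne0}f(z)/f(-z)$, which recovers the threshold of \cite{CP}. For $f(t)=t$ on $[0,\infty)$ and $f(t)=\sqrt{-t}$ on $(-\infty,0]$ we get $\epsilon^*=1/n$, although the triangle inequality holds.

%%%%%%
\section{Optimal bounds of displacement for the GM}
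\label{sec:disp}

In this section and the next, GMs are exact minimizers and (A) is not assumed. The results therefore also apply to bounded spaces such as rankings and rotations.

Following Kirk and Shahzad \cite{KS}, a \emph{strong $b$-metric} with constant $K\ge1$ is a symmetric distance function that vanishes only on the diagonal and satisfies
\begin{equation}
\delta(x,y)\le K\delta(x,z)+\delta(z,y)
\label{eq:strong}
\end{equation}
for all $x,y,z$. This is (\ref{eq:rti}) with $\xi=x$ and $C=0$. Metrics are the case $K=1$.

\begin{theorem}
\label{thm:disp}
Let $\delta$ be a strong $b$-metric with constant $K$. Let $O$ have size $n$ and a GM $\bar o$. Let $Q$, with a GM $\bar q$, arise from $O$ by replacing $k$ objects, where $1\le k<n/(1+K)$. Let $X$ consist of the $m=n-k$ remaining objects, and put $\SOD_X^*=\inf\SOD_X$ and
\[
\lambda=\frac{\min\{m+kK,\ (m-1)(1+K)\}}{m-kK}.
\]
Then
\begin{align}
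\delta(\bar o,\bar q)&\le\frac{K+\lambda}m\,\SOD_X(\bar o)\le(K+\lambda)R,\label{eq:boundR}\\
\delta(\bar o,\bar q)&\le\frac{(1+K)\lambda}m\,\SOD_X^*.\label{eq:boundX}
\end{align}
For all such $K$, $n$ and $k$, each of (\ref{eq:boundR}) and (\ref{eq:boundX}) is attained with positive displacement in a space of $m+5$ objects.
\end{theorem}

\sketch We show that $\SOD_X(\bar q)\le\lambda\SOD_X^*$. One term of the minimum comes from comparing $\bar q$ with an arbitrary candidate, and the other from comparing it with each inlier. The same estimate holds for $\bar o$.

\begin{theorem}
\label{thm:converse}
Let $\delta$ be symmetric and vanish only on the diagonal, and assume that GMs exist. Fix $1\le k<n$. Suppose that for some constant $A$ the bound $\delta(\bar o,\bar q)\le AR$ holds for all $O$ of size $n$ and all replacements of $k$ objects. Then (\ref{eq:strong}) holds with $K=(n-k)/k$. In particular, such bounds exist for all $n$ and all $1\le k<n/2$ if and only if $\delta$ is a metric.
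\end{theorem}

\sketch Apply the bound to $n$ identical objects.

%%%%%%
\section{Comparison with earlier displacement bounds}
\label{sec:compare}

For a metric, Theorem~\ref{thm:disp} gives the following optimal bounds.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{c|cc}
& $n\ge2k+2$ & $n=2k+1$\\\hline
(\ref{eq:boundR}) & $\dfrac{2(n-k)}{n-2k}\,R$ & $nR$\\
(\ref{eq:boundX}) & $\dfrac{2n}{(n-k)(n-2k)}\,\SOD_X^*$ & $\dfrac{4k}{k+1}\,\SOD_X^*$
\end{tabular}
\end{center}
The upper left entry is the known bound of Hsu and Sabato \cite{HS}. Barak, Gupta and Talgam-Cohen \cite{BGT} proved the related bound $2\SOD_O(\bar o)/(n-2k)$ and an approximation guarantee for the corrupted median. Our proof refines the summation of triangle inequalities used in these works and in \cite{NVJ}.

For $n=2k+1$, the bound of \cite{HS} equals $(n+1)R$, which the table lowers to $nR$. The second row improves the bound $4\SOD_X^*/(n-2k)$ of \cite[Theorem~3]{NVJ} for all $n$ and $k$, by a factor approaching two as $k/n\to0$. The earlier bounds do not apply when $K>1$.

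\example The four rankings used throughout \cite{NVJ} have $n=4$, $k=1$, $R=1$ and $\SOD_X^*=3$. The bounds stated there are $15$ in terms of $R$ and $6$ in terms of $\SOD_X^*$. The table gives $3$ and $4$.

%%%%%%
\section{Breakdown point of weighted GM}
\label{sec:weighted}

The weighted GM minimizes $\sum_iw_i\delta(z,o_i)$, again up to $\eta$. We take $w_i>0$ with $\sum_iw_i=1$, and a replaced object keeps its weight.

\begin{corollary}
\label{cor:weighted}
Assume (A), and let a fixed part of $O$ of total weight $w$ be replaced arbitrarily. If $w<1/(1+\kappa)$, the resulting weighted GMs form a bounded set. If $w>1/(1+\kappa)$, they form an unbounded set in every case in which Theorems~\ref{thm:finite}--\ref{thm:normed} assert (\ref{eq:F}).
\end{corollary}

\sketch The estimates depend only on the total weights of the inliers and of the outliers.

%%%%%%
\section{Proofs of the theorems}
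\label{sec:proofs}

Throughout, $Q=X\cup P$ is a union of multi-sets with $m$ inliers in $X$ and $k$ outliers in $P$. We write $k\cdot y$ for $k$ copies of $y$.

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Part 1: $\epsilon_u\ge1/(1+\kappa)$.}
Let $K$ be admissible and $\epsilon<1/(1+K)$. Given a nonempty bounded $S$, take $B$ and $C$ as in (\ref{eq:rti}), and let $\Delta$ be the diameter of $B\cup S$. Let $X$ lie in $S$ and $k\le\epsilon(m+k)$, and let $\bar q$ be a GM of $Q$.

Choose $x\in X$ minimizing $t=\delta(\bar q,x)$. Take $\xi$ for this $x$, for $z=\bar q$, and for the set $Y$ of objects of $Q$. Every value of $\xi$ is a candidate, so
\begin{align*}
mt+\SOD_P(\bar q)&\le\SOD_Q(\bar q)\le\E\,\SOD_Q(\xi)+\eta\\
&\le m\Delta+k(Kt+C)+\SOD_P(\bar q)+\eta .
\end{align*}
Since $m-kK\ge(m+k)(1-\epsilon(1+K))>0$, we obtain
\begin{equation}
t\le\frac{m\Delta+kC+\eta}{m-kK}\le\frac{\Delta+C+\eta}{1-\epsilon(1+K)}=:r.
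\label{eq:t}
\end{equation}
Thus $\bar q$ lies in the bounded set $S^r$, which does not depend on $Q$. So $\epsilon$ is tolerated.

\vspace{1mm}
\noindent\textbf{Part 2: $\epsilon_u\le1/(1+\kappa)$.}
We may assume $\epsilon_u>0$. Let $m,k$ be positive integers with $k/(m+k)<\epsilon_u$. It suffices to show that $\alpha=m/k$ is admissible, because the infimum of these $\alpha$ is $(1-\epsilon_u)/\epsilon_u$.

Given $S$, let $B$ be the bounded set provided by the tolerated fraction $k/(m+k)$. Fix $x\in S$, $z\in\D$ and a nonempty finite $Y$. For $b\in B$ define $a_b\in\mathbb R^Y$ by
\[
a_b(y)=\delta(b,y)-\delta(z,y)-\alpha\,\delta(z,x).
\]
As $B\cup Y$ is bounded, the closed convex hull $H$ of these vectors is compact.

Let $\nu$ be a rational probability vector on $Y$ with common denominator $N$. Form $Q$ from $Nm$ copies of $x$ and $Nk\nu_y$ copies of each $y\in Y$. It has a GM $b$, and $b\in B$. Drop the nonnegative term $Nm\,\delta(b,x)$ from the inequality $\SOD_Q(b)\le\SOD_Q(z)+\eta$ and divide by $Nk$. This gives $\langle\nu,a_b\rangle\le\eta$. Hence
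\[
\min_{a\in H}\langle\nu,a\rangle\le\eta .
\]
The left side is continuous in $\nu$, so the inequality holds for all probability vectors $\nu$.

By von Neumann's minimax theorem, minimum and maximum may be exchanged for a bilinear function on a product of nonempty compact convex subsets of Euclidean spaces. Therefore
\[
\min_{a\in H}\max_{y\in Y}a(y)=\max_\nu\min_{a\in H}\langle\nu,a\rangle\le\eta .
\]
So some finite convex combination of the $a_b$ has all coordinates at most $\eta+1$. Its coefficients define a random element $\xi$ of $B$ that satisfies (\ref{eq:rti}) with $K=\alpha$ and $C=\eta+1$. Neither $B$ nor $C$ depends on $x$, $z$ or $Y$, so $\alpha$ is admissible.

The bound on $\epsilon^*(O)$ now follows from (\ref{eq:relation}).

\vspace{1mm}
\noindent\textbf{Part 3: symmetric $\delta$.}
Suppose that some $K<1$ is admissible. Write $\delta(B,y)=\inf_{b\in B}\delta(b,y)$. Let $B_1,C_1$ belong to $S=\{o\}$ for some $o\in\D$, and let $B_2,C_2$ belong to $S=B_1$.

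Apply (\ref{eq:rti}) with $S=\{o\}$ and $Y=\{y\}$, and take the infimum over $z\in B_2$. This yields
\[
\delta(B_1,y)\le\delta(B_2,y)+C',
\]
where $C'=C_1+K\sup_{z\in B_2}\delta(z,o)<\infty$. Next apply (\ref{eq:rti}) with $S=B_1$, $z=y$ and $Y=\{y\}$, and take the infimum over $x\in B_1$. By symmetry,
\[
\delta(B_2,y)\le K\delta(B_1,y)+C_2 .
\]
Together these give $\delta(B_1,y)\le(C'+C_2)/(1-K)$ for all $y\in\D$. Then $\D=B_1^r$ for some $r$, which contradicts (A). \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

\noindent\textbf{Part 1: the value of $\kappa$.}
We claim that $K$ is admissible if and only if
\begin{equation}
M:=\sup_z\,[g(z)-K\delta(z,o)]<\infty .
\label{eq:criterion}
\end{equation}
If $M<\infty$, then for $x\in S$ and all $z,y$,
\[
\delta(o,y)\le\delta(z,y)+K\delta(z,x)+KC_{S\cup\{o\}}+M.
\]
So $\xi=o$ satisfies (\ref{eq:rti}). Conversely, (\ref{eq:rti}) with $S=\{o\}$ and $Y=\{y\}$ gives
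\[
\delta(o,y)-C_{B\cup\{o\}}\le K\delta(z,o)+\delta(z,y)+C
\]
for all $z,y$, which is (\ref{eq:criterion}).

The function $g$ is nonnegative (take $y=z$) and is bounded on bounded sets. Hence (\ref{eq:criterion}) holds when $K$ exceeds the stated limit superior and fails when $K$ is below it. This proves the formula for $\kappa$.

\vspace{1mm}
\noindent\textbf{Part 2: breakdown.}
Let $1\le k<n$ and suppose that $m/k$ is not admissible. Keep any $m$ objects $X$ of $O$. Let $B$ be any bounded set containing $o$ and $O$. Given $z$, choose $y$ with $\delta(o,y)-\delta(z,y)\ge g(z)-1$, and put $Q=X\cup k\cdot y$. For all $b\in B$,
\begin{align*}
\SOD_Q(b)&\ge k\,(\delta(o,y)-C_B),\\
\SOD_Q(z)&\le m\,(\delta(z,o)+C_B)+k\,\delta(z,y).
\end{align*}
So $\SOD_Q(b)-\SOD_Q(z)$ is at least
\[
kg(z)-m\,\delta(z,o)-k-(m+k)C_B .
\]
By (\ref{eq:criterion}), this exceeds $\eta$ for a suitable $z$. Then no GM of $Q$ lies in $B$. As $B$ was arbitrary, $k$ outliers cause breakdown.

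For $k=\lfloor n/(1+\kappa)\rfloor+1$ we have either $k\ge n$ or $m/k<\kappa$. In both cases the upper bound in (\ref{eq:F}) follows. The lower bound is part of Theorem~\ref{thm:main}.

\vspace{1mm}
\noindent\textbf{Part 3: the boundary case $m=\kappa k$.}
If $\Lambda=+\infty$, then $m/k$ is not admissible and Part 2 applies.

Let $\Lambda=-\infty$ and $C=C_{O\cup\{o\}}$. Every GM $\bar q$ satisfies $\SOD_X(\bar q)\ge m(\delta(\bar q,o)-C)$ and $\SOD_P(\bar q)\ge\SOD_P(o)-kg(\bar q)$. From $\SOD_Q(\bar q)\le\SOD_Q(o)+\eta$ we get
\[
k\,[\kappa\,\delta(\bar q,o)-g(\bar q)]\le\SOD_O(o)+mC+\eta .
\]
This confines $\bar q$ to a bounded set, so $k$ outliers do not suffice.

If $\delta$ is a metric, then $m=k$. For $Q=X\cup k\cdot z$ and any $b$,
\[
\SOD_Q(b)=\sum_{x\in X}[\delta(b,x)+\delta(b,z)]\ge\SOD_X(z)=\SOD_Q(z).
\]
Thus an arbitrary $z$ can be made a GM, and $k$ outliers cause breakdown. \qed

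\subsection{Proof of Theorem~\ref{thm:rho}}

Since $\rho$ is finite, nondecreasing and unbounded, $\delta$ and $d$ have the same bounded sets and (A) holds. Theorem~\ref{thm:main} gives $\kappa\ge1$. The function $\omega$ is nondecreasing and subadditive. It is therefore either finite everywhere or infinite at every $t>0$.

\vspace{1mm}
\noindent\textbf{Case 1: $\omega$ is finite.}
We have $|\delta(x,y)-\delta(x',y)|\le\omega(d(x,x'))$. So $\delta$ has bounded sensitivity and $g(z)\le\omega(d(z,o))$. Theorem~\ref{thm:finite} gives (\ref{eq:F}) and $\kappa\le\kappa_\rho$.

Now let $d$ have long segments, let $K$ be admissible, and let $M$ be as in (\ref{eq:criterion}). For $z,y$ as in (\ref{eq:segments}),
\begin{align*}
\rho(s+t)-\omega(c)&\le\delta(o,y)\le\delta(z,y)+K\delta(z,o)+M\\
&\le\rho(s)+K\rho(t)+M .
\end{align*}
Hence $\omega(t)\le K\rho(t)+M+\omega(c)$ for all $t$, and $\kappa_\rho\le K$. It follows that $\kappa=\kappa_\rho$.

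\vspace{1mm}
\noindent\textbf{Case 2: $\omega$ is infinite.}
Then $\kappa_\rho=\infty$, so $\kappa\le\kappa_\rho$ is trivial. Let $d$ have long segments and let $k>0$. Take any $r$ with $d(o,x)\le r$ for all $x\in O$, and put $t=r+c+1$. Since $\omega(1)=\infty$, there is $s$ with
\[
k\,[\rho(s+1)-\rho(s)]>m\,\rho(t+r)+\eta .
\]
Take $z,y$ from (\ref{eq:segments}) and put $Q=X\cup k\cdot y$. If $d(o,b)\le r$, then $d(b,y)\ge s+1$, and so
\begin{align*}
\SOD_Q(b)&\ge k\rho(s+1)\\
&>k\rho(s)+m\rho(t+r)+\eta\ge\SOD_Q(z)+\eta .
\end{align*}
No GM of $Q$ is within $d$-distance $r$ of $o$, and $r$ can be arbitrarily large. Hence $\epsilon^*(O)=1/n$ for all $O$. By (\ref{eq:relation}) and Theorem~\ref{thm:main}, $\kappa=\infty$, and (\ref{eq:F}) holds. \qed

\subsection{Proof of Theorem~\ref{thm:normed}}

The bounded sets are the norm-bounded ones, and (A) holds. With $o=0$, definition (\ref{eq:gain}) reads $g(z)=\sup_u[f(u+z)-f(u)]$. This function is subadditive with values in $[0,\infty]$. Also $\delta(z,0)=f(-z)$.

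\vspace{1mm}
\noindent\textbf{Case 1: $g$ is bounded on the unit ball.}
By subadditivity, $g$ is bounded on every ball. Both differences in the definition of bounded sensitivity are at most $\max\{g(x-x'),g(x'-x)\}$. So Theorem~\ref{thm:finite} gives the claim.

\vspace{1mm}
\noindent\textbf{Case 2: $g$ is unbounded on the unit ball.}
First we check that the stated limit superior is infinite. Otherwise there are $K,T$ with $g(z)\le Kf(-z)$ for $\|z\|\ge T$. Fix $w$ with $\|w\|=T+1$. For $\|v\|\le1$ we would get
\[
g(v)\le g(v-w)+g(w)\le K[f(w-v)+f(-w)],
\]
and the right side is bounded in $v$, a contradiction.

Now let $k>0$, and take any $r>0$ with $\|x\|\le r$ for all $x\in O$. Let $F$ be the supremum of $f$ on the ball of radius $3r+1$. Choose $u$ and $v$ with $\|v\|\le1$ such that $a=u+v$ satisfies
\[
f(a)-f(u)>\max\{F,\ (mF+\eta)/k\}.
\]
The set $U=\{f<f(a)\}$ is convex, contains the unit ball, and does not contain $a$. By the Hahn--Banach separation theorem, there is a linear functional $\ell$ of norm one with $\ell\le\ell(a)$ on $U$. Choose a unit vector $e$ with $\ell(e)>\frac12$, and put
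\[
y=a+2re,\quad z=v+2re,\quad Q=X\cup k\cdot y .
\]
If $\|b\|\le r$, then $\ell(y-b)>\ell(a)$. So $y-b\notin U$, which means $\delta(b,y)\ge f(a)$. On the other hand, $\delta(z,y)=f(u)$ and $\SOD_X(z)\le mF$. Thus $\SOD_Q(b)>\SOD_Q(z)+\eta$, and no GM of $Q$ has norm at most $r$. As in the previous proof, $\epsilon^*(O)=1/n$ for all $O$ and $\kappa=\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:disp}}

We have $m>kK$, so $m\ge2$ and $\lambda>1$. Write $X=\{x_1,\dots,x_m\}$.

\vspace{1mm}
\noindent\textbf{Part 1: the bounds.}
Let $q$ be a GM of $X\cup P$ for any $P$ of size $k$. We show that
\begin{equation}
\SOD_X(q)\le\lambda\,\SOD_X(u)\quad\text{for all }u\in\D .
\label{eq:key}
\end{equation}
Two applications of (\ref{eq:strong}) give, for $p\in P$ and each $i$,
\[
\delta(u,p)-\delta(q,p)\le K\,[\delta(u,x_i)+\delta(x_i,q)].
\]
Average over $i$, sum over $p$, and use the optimality of $q$:
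\begin{align*}
\SOD_X(q)-\SOD_X(u)&\le\SOD_P(u)-\SOD_P(q)\\
&\le\frac{kK}m\,[\SOD_X(u)+\SOD_X(q)].
\end{align*}
Hence $(m-kK)\SOD_X(q)\le(m+kK)\SOD_X(u)$.

Comparing $q$ with the candidate $x_i$ instead gives $\SOD_X(q)\le\SOD_X(x_i)+kK\delta(x_i,q)$. Summing over $i$,
\begin{align*}
(m-kK)\,\SOD_X(q)&\le\sum_{i\ne j}\delta(x_i,x_j)\\
&\le\sum_{i\ne j}[K\delta(x_i,u)+\delta(u,x_j)]\\
&=(m-1)(1+K)\,\SOD_X(u).
\end{align*}
This proves (\ref{eq:key}). It applies to both $\bar q$ and $\bar o$.

Summing (\ref{eq:strong}) over the inliers gives
\[
m\,\delta(\bar o,\bar q)\le K\SOD_X(\bar o)+\SOD_X(\bar q).
\]
Inserting (\ref{eq:key}) with $q=\bar q$ and $u=\bar o$, and using $\SOD_X(\bar o)\le mR$, yields (\ref{eq:boundR}). Bounding both $\SOD_X(\bar o)$ and $\SOD_X(\bar q)$ by $\lambda\SOD_X^*$ yields (\ref{eq:boundX}).

\vspace{1mm}
\noindent\textbf{Part 2: an extremal space.}
Three distinct objects with mutual distances $s_1\le s_2\le s_3$ satisfy all instances of (\ref{eq:strong}) if and only if $s_3\le Ks_1+s_2$. Call such a triangle valid. An isosceles triangle is valid if its base is at most $1+K$ times its legs.

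On $W=\{u_0,q_1,q_2,x_1,\dots,x_m\}$ define, for $a\in\{1,2\}$ and $i\ne j$,
\begin{gather*}
\delta(u_0,x_i)=1,\quad\delta(q_a,x_i)=\lambda,\quad\delta(x_i,x_j)=1+K,\\
\delta(u_0,q_a)=K+\lambda,\quad\delta(q_1,q_2)=(1+K)\lambda .
\end{gather*}
The triangles $u_0q_ax_i$ have sides $1,\lambda,K+\lambda$ and are valid. All other triangles in $W$ are isosceles and meet the criterion above.

Define $h_a$ on $W$ by
\begin{gather*}
h_a(q_a)=0,\quad h_a(x_i)=\lambda,\\
h_a(u_0)=\lambda+1,\quad h_a(q_{3-a})=2\lambda .
\end{gather*}
Comparison with the listed distances shows that $|h_a(u)-h_a(v)|\le\delta(u,v)$ on $W$. With $L=2(1+K)\lambda$, add two objects $p_1,p_2$ and set
\[
\delta(p_a,u)=L+Kh_a(u)\ \ (u\in W),\quad\delta(p_1,p_2)=L .
\]
In a triangle $p_auv$ with $u,v\in W$, the side $uv$ is the shortest, and the other two differ by at most $K\delta(u,v)$. In a triangle $p_1p_2u$, all sides lie in $[L,2L]$. All triangles are thus valid, and $\delta$ is a strong $b$-metric with constant $K$.

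\vspace{1mm}
\noindent\textbf{Part 3: equality.}
The values of $\SOD_X$ at $u_0$, $x_i$, $q_a$ and $p_a$ are $m$, $(m-1)(1+K)$, $m\lambda$ and $m(L+K\lambda)$. So $\SOD_X^*=m$, and $u_0$ is a GM of $X\cup k\cdot u_0$ with $R=1$.

For $Q_a=X\cup k\cdot p_a$, the function $\SOD_{Q_a}-kL$ takes the values
\[
\begin{array}{ll}
m\lambda&\text{at }q_a,\\
m+kK+kK\lambda&\text{at }u_0,\\
(m-1)(1+K)+kK\lambda&\text{at }x_i,\\
m\lambda+2kK\lambda&\text{at }q_{3-a},\\
\text{at least }mK\lambda+(m-k)L&\text{at }p_1,p_2 .
\end{array}
\]
By the definition of $\lambda$, the first value is the smallest. So $q_a$ is a GM of $Q_a$.

The choice $O=X\cup k\cdot u_0$ and $Q=Q_1$ has displacement $\delta(u_0,q_1)=K+\lambda$, which attains (\ref{eq:boundR}). The choice $O=Q_2$ and $Q=Q_1$ has displacement $\delta(q_2,q_1)=(1+K)\lambda$, which attains (\ref{eq:boundX}). \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

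Let $O=n\cdot x$, so that $\bar o=x$ and $R=0$. Let $Q=(n-k)\cdot x\cup k\cdot y$. It has a GM, which equals $x$ by the assumed bound. Hence for every $z$,
\[
k\,\delta(x,y)\le(n-k)\,\delta(z,x)+k\,\delta(z,y).
\]
This is (\ref{eq:strong}) with $K=(n-k)/k$. Taking $n=2k+1$ and letting $k\to\infty$ gives the triangle inequality. The reverse implication is Theorem~\ref{thm:disp} with $K=1$. \qed

\subsection{Proof of Corollary~\ref{cor:weighted}}

If $w=1$, every object can be made a GM. Otherwise read $m=1-w$ and $k=w$ as total weights, and read all sums as weighted sums. For $w<1/(1+\kappa)$, choose an admissible $K<m/k$. The derivation of the first inequality in (\ref{eq:t}) is unchanged and gives boundedness. For $w>1/(1+\kappa)$ we have $m/k<\kappa$. The constructions in Part 2 of the proof of Theorem~\ref{thm:finite} and in Case 2 of the proofs of Theorems~\ref{thm:rho} and~\ref{thm:normed} never use that $m$ and $k$ are integers. They give unboundedness. \qed

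%%%%%%
\section{Applicability of the results}
\label{sec:appl}

It is suggested in \cite{NBJ} that non-metric distance functions, including those obtained from popular losses, tend to be less robust than metrics. For the breakdown point our results make this precise. A symmetric distance function never has a larger uniform breakdown point than a metric. The Huber, pseudo-Huber and Cauchy losses, however, keep the full value $0.5$ over every unbounded metric space, including strings and graphs.

When a loss is designed, the quantity to check is $\omega(t)/\rho(t)$. Slow growth, a bounded derivative and small relative deviation from a metric are each insufficient, as the examples of Section~\ref{sec:classes} show. For instance, rounding Euclidean distances up to a fixed number of significant digits creates unbounded jumps and gives $\epsilon^*=1/n$. Rounding them up to integers is a subadditive transformation and keeps $\kappa=1$.

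The bounds (\ref{eq:F}) also hold for any solver with bounded additive error, however it breaks ties. The lower bound confines all GMs, and the constructions for the upper bound expel all of them from any given bounded set.

%%%%%%
\section{Conclusion}
\label{sec:concl}

The robustness of the GM is governed by a single constant of the distance function. The uniform breakdown point equals $1/(1+\kappa)$, which turns the known sufficient condition for metrics into a characterization for general distance functions. For broad classes the same constant is explicit and gives the finite-sample breakdown point. Under a relaxed triangle inequality we also obtained displacement bounds whose constants cannot be lowered.

Some finite-sample questions remain. If $n/(1+\kappa)$ is an integer, $\Lambda$ is finite and $\delta$ is not a metric, we determine the number of outliers needed for breakdown only to within one. Outside the classes of Theorems~\ref{thm:finite}--\ref{thm:normed}, $\kappa$ gives only a lower bound on $\epsilon^*(O)$, and the last example of Section~\ref{sec:finite} shows that an exact formula would need further information about $\delta$.

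\end{document}
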